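# Coupled Tensor Analysis for Hyperspectral Super-Resolution with Large Spatial Ranks: Recoverability Thresholds Under the LMN Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies when a super-resolution image (SRI) is determined by a hyperspectral image (HSI) and a multispectral image (MSI) of the same scene. Ding and Fu modeled the SRI as a sum of $R$ terms of multilinear rank $(L,M,N)$, the LMN model. They proved recoverability when the HSI has at least $LMR$ pixels and the spatial factors of the MSI have full column rank. We relax both requirements. First, we prove an identifiability theorem that allows all three factor matrices to be rank deficient. For $L=M$, its condition is essentially the parameter count with three ratios rounded up. Second, for $N\le\min\{L,M\}$ and an identifiable MSI with at least $N$ bands, we show that exactly $NR$ HSI pixels are needed. Third, when the spatial degradation is unknown, we show that about $NR+(I_{\rm H}L+J_{\rm H}M)/N$ pixels suffice for an $I_{\rm H}\times J_{\rm H}$ HSI, and we give a converse that matches to about two rows and two columns of pixels. The spatial ranks may exceed the side lengths of the HSI.

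**Key words.** hyperspectral super-resolution, endmember variability, block-term decomposition, identifiability, recoverability.

## 1 Introduction

A hyperspectral sensor records many bands on a coarse grid, and a multispectral sensor records a few bands on a fine grid. Hyperspectral super-resolution (HSR) seeks the image with all bands on the fine grid. This image has more entries than the two observations together, so its recovery depends on a model.

Coupled tensor decomposition (CTD) supplies models for which recovery can be proved. Kanatsoulis et al. [2] treated the canonical polyadic model. Guarantees followed for the Tucker model [3] and for sums of rank-$(L,L,1)$ terms, the LL1 model [4, 5], recently also for unregistered images [6]. Ding and Fu [1] brought the LMN model of De Lathauwer [7] to HSR. Each term represents one material, whose spectrum may vary over the scene within an $N$-dimensional space. To our knowledge, their theorems are the strongest published recoverability results for this model.

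### 1.1 Challenges in Recoverability Analysis with Large Spatial Ranks

In spectral images, $N$ is small and the spatial ranks $L,M$ are large. The guarantees in [1] restrict precisely the large parameters. For the Urban scene, [1] reports fits with ranks up to $(49,49,4)$. At the image sizes used there, its theorems require $L=M\le25$ when the spatial degradation is known. When it is unknown, they require $L=M\le12$ and $N=3$.

Two obstacles must be overcome to go further. The uniqueness theorem behind [1], due to Domanov et al. [8], needs two factor matrices of full column rank. Also, the analyses of unknown degradation in [1, 2, 5, 6] decompose each image separately. An HSI whose side lengths are below $L$ and $M$ has no unique LMN decomposition, so that route is closed.

### 1.2 Contributions

- **Identifiability Without Full Column Rank.** Theorem 1 trades spectral bands for spatial size. It permits about $LR/u$ rows and $MR/v$ columns, for integers $u,v$ limited by the number of bands. It is asymptotically optimal for an infinite family of formats.

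- **Exact HSI Size Under Known Degradation.** Theorem 2 lowers the $LMR$ pixels of [1, Theorem 3.3] to $NR$, under weaker conditions on the MSI, and proves that this number is necessary. It also gives the exact threshold when the MSI has fewer than $N$ bands.

- **Nearly Exact HSI Size Under Unknown Degradation.** For a square HSI and $L=M$, Theorem 4 raises the admissible rank from $I_{\rm H}/R$ to $NI_{\rm H}/2-O(1)$, provided the MSI is identifiable. It also shows that the semi-blind criterion fails beyond this point.

**Notation.** Tensors are underlined, $\times_n$ is the mode-$n$ product, $\circ$ is the outer product, $e_i$ is a coordinate vector, and $[n]=\{1,\dots,n\}$. The horizontal, lateral and frontal slices of $\underline X$ are $\underline X(i,:,:)$, $\underline X(:,j,:)$ and $\underline X(:,:,k)$. A pair $(i,j)$ is a pixel. Subspaces are *independent* if their sum is direct. A property is *generic* if it holds outside a proper algebraic subset of the complex parameter space. It then holds almost surely for real parameters with a jointly absolutely continuous distribution.

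## 2 Background

### 2.1 Problem Setting

The SRI has size $I_{\rm M}\times J_{\rm M}\times K_{\rm H}$ and is given by
$$
\underline Y_{\rm S}=\sum_{r=1}^R\underline D_r\times_1A_r\times_2B_r\times_3C_r,\qquad \underline D_r\in\mathbb R^{L\times M\times N}. \tag{2.1}
$$
The latent factors are drawn from a jointly absolutely continuous distribution. We observe
$$
\underline Y_{\rm H}=\underline Y_{\rm S}\times_1P_1\times_2P_2\in\mathbb R^{I_{\rm H}\times J_{\rm H}\times K_{\rm H}},\qquad
\underline Y_{\rm M}=\underline Y_{\rm S}\times_3P_{\rm M}\in\mathbb R^{I_{\rm M}\times J_{\rm M}\times K_{\rm M}}.
$$
Here $P_1,P_2,P_{\rm M}$ are arbitrary fixed matrices of full row rank, and $K_{\rm M}<K_{\rm H}$. Put $p=\lceil L/M\rceil$, $q=\lceil M/L\rceil$ and $\nu=\max\{p+q,3\}$. Throughout, we assume
$$
R\ge2,\qquad \nu\le N\le\min\{L,M\}. \tag{2.2}
$$
The lower bound on $N$ is that of [1]. The upper bound is discussed in Remark 2.

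Let $\underline S_r=\underline D_r\times_1A_r\times_2B_r$ and $\underline E_r=\underline S_r\times_1P_1\times_2P_2$. Let $S$ and $E$ be the matrices whose $NR$ columns are the vectorized frontal slices of these tensors, and let $C=[C_1,\dots,C_R]$. The SRI and HSI then unfold as $SC^\top$ and $EC^\top$.

### 2.2 CTD Formulations

We analyze the two criteria of [1]. In the absence of noise, their optimal solutions are the exact fits. With known degradation, these are the factors satisfying
$$
\begin{aligned}
\underline Y_{\rm H}&=\sum_r\underline D^\star_r\times_1P_1A^\star_r\times_2P_2B^\star_r\times_3C^\star_r,\\
\underline Y_{\rm M}&=\sum_r\underline D^\star_r\times_1A^\star_r\times_2B^\star_r\times_3P_{\rm M}C^\star_r.
\end{aligned}\tag{2.3}
$$
The semi-blind criterion uses free matrices $\widetilde A_r^\star\in\mathbb R^{I_{\rm H}\times L}$ and $\widetilde B_r^\star\in\mathbb R^{J_{\rm H}\times M}$:
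$$
\begin{aligned}
\underline Y_{\rm H}&=\sum_r\underline D^\star_r\times_1\widetilde A^\star_r\times_2\widetilde B^\star_r\times_3C^\star_r,\\
\underline Y_{\rm M}&=\sum_r\underline D^\star_r\times_1A^\star_r\times_2B^\star_r\times_3P_{\rm M}C^\star_r.
\end{aligned}\tag{2.4}
$$
The SRI is *recoverable* by a criterion if every solution satisfies $\sum_r\underline D_r^\star\times_1A_r^\star\times_2B_r^\star\times_3C_r^\star=\underline Y_{\rm S}$.

### 2.3 Existing Guarantees

An LMN decomposition is *essentially unique* if every other decomposition with $R$ terms of the same format has the same terms, up to order. For terms of multilinear rank exactly $(L,M,N)$, the factors then agree up to nonsingular matrices absorbed by the cores.

By [8, Corollary 2.6], as stated in [1, Appendix B], a generic sum $\sum_r\underline G_r\times_1A_r\times_2B_r$ of size $I\times J\times K$, with $\underline G_r\in\mathbb R^{L\times M\times K}$, has unique terms if $I\ge LR$, $J\ge MR$ and $K\ge\nu$. From this, [1, Theorem 3.2] obtains almost sure essential uniqueness of the LMN decomposition when
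$$
I\ge LR,\qquad J\ge MR,\qquad K\ge N. \tag{U0}
$$
The last inequality is implicit in [1], where each $C_r$ has full column rank.

For criterion (2.3), [1, Theorem 3.3] assumes $I_{\rm M}\ge LR$, $J_{\rm M}\ge MR$ and $I_{\rm H}J_{\rm H}\ge LMR$. For criterion (2.4), [1, Theorem 3.4] assumes $I_{\rm H}\ge LR$, $J_{\rm H}\ge MR$ and $K_{\rm M}\ge2N$. The Kruskal-type condition of [7, Theorem 5.5] allows rank-deficient factors, but it needs $N>L+M-2$, which (2.2) excludes.

## 3 Recoverability with Large Spatial Ranks

### 3.1 Identifiability of the LMN Model

We begin by showing that additional bands can replace the full-rank requirements in (U0).

**Theorem 1 (Identifiability of LMN).** *Assume (2.2). A generic LMN decomposition of size $I\times J\times K$ is essentially unique if there are $u,v\in[R]$ such that*
$$
\begin{gathered}
I>R\Big(N+\Big\lceil\frac{L-N}{u}\Big\rceil\Big),\qquad
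J>R\Big(N+\Big\lceil\frac{M-N}{v}\Big\rceil\Big),\\
K\ge qu+pv+(N-p-q)\Big\lceil\frac{uv}{R}\Big\rceil.
\end{gathered}\tag{U1}
$$

*Proof.* We reduce uniqueness to independence of tangent spaces with one row or column of pixels removed, and we check this independence pixel by pixel. See Appendix B. ∎

For $u=v=1$, (U1) reads $I>LR$, $J>MR$, $K\ge N$. For $R=4$ and $L=M$, the choice $u=v=2$ nearly halves both spatial sizes at the cost of two more bands. For large $L$, none of $[A_1,\dots,A_R]$, $[B_1,\dots,B_R]$ and $C$ then needs full column rank.

**Remark 1.** Let $L=M$, $u_0=LR/I$ and $v_0=LR/J$. Uniqueness requires the parameter count $IJK\ge R\,[L(I-L)+L(J-L)+L^2N]$, that is,
$$
K\ge u_0+v_0+(N-2)\,u_0v_0/R.
$$
The last line of (U1) is this inequality with the ratios rounded up. Fix $R,N,u,v$ with $R\mid uv$, and let $K=u+v+(N-2)uv/R$. Theorem 1 gives uniqueness at $I=LR/u+O(1)$ and $J=LR/v+O(1)$. Uniqueness fails for large $L$ if either size is reduced by a fixed factor.

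### 3.2 Known Degradation Operators

We say that the MSI is *admissible* if $(I_{\rm M},J_{\rm M},K_{\rm M})$ satisfies (U0) or (U1). Either condition implies $K_{\rm M}\ge N$ and $I_{\rm M}\ge NR$.

**Theorem 2.** *In the setting of Section 2.1, the following statements hold almost surely.*

*(a) Suppose that the MSI is admissible. Then the SRI is recoverable by (2.3) if and only if*
$$I_{\rm H}J_{\rm H}\ge NR.$$

*(b) Suppose that $\nu\le K_{\rm M}<N$, $I_{\rm M}\ge LR$, $J_{\rm M}\ge MR$ and $K_{\rm H}\ge NR$. Then the SRI is recoverable by (2.3) if and only if*
$$I_{\rm H}\ge L,\qquad J_{\rm H}\ge M,\qquad I_{\rm H}J_{\rm H}\ge LM+N(R-1).$$

In part (a), the required HSI size does not depend on the spatial ranks. The next bound limits how far the MSI condition could be relaxed.

**Proposition 3.** *Let $I_{\rm M}\ge L$, $J_{\rm M}\ge M$ and $K_{\rm H}\ge NR$. If*
$$
I_{\rm M}J_{\rm M}K_{\rm M}+NR\,I_{\rm H}J_{\rm H}<R\,[L(I_{\rm M}-L)+M(J_{\rm M}-M)+LMN],
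$$
*then almost surely the SRI is recoverable by neither criterion.*

Both results are proved in Appendix C. For the formats of Remark 1 and $I_{\rm H}J_{\rm H}=o(L^2)$, Theorem 2(a) is therefore exact in the HSI size and asymptotically optimal in the MSI size.

**Remark 2.** Theorem 3.3 of [1] is stated for all $N\le LM$, but some further restriction is needed. Take $L=M=R=2$, $N=4$ and $I_{\rm H}=J_{\rm H}=3$, so that $I_{\rm H}J_{\rm H}\ge LMR$. The ranges of $P_1A_1$ and $P_1A_2$ share a nonzero vector, and so do those of $P_2B_1$ and $P_2B_2$. Hence $E$ is rank deficient, and the argument of Appendix C shows that recovery fails. Assumption (2.2) excludes such cases.

### 3.3 Unknown Spatial Degradation

The MSI reveals the cores $\underline D_r$. We show that known cores suffice to separate the terms of the HSI, even when the HSI has no spatial low-rank structure.

**Theorem 4.** *In the setting of Section 2.1, suppose that the MSI is admissible and $K_{\rm H}\ge NR$. The following statements hold almost surely.*

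*(a) The SRI is recoverable by (2.4) if*
$$
(I_{\rm H}-2)(J_{\rm H}-2)\ge N(R+N)+\frac{I_{\rm H}L+J_{\rm H}M}{N} \tag{3.1}
$$
*and*
$$
\frac{L}{\min\{M,J_{\rm H}-1\}}+\frac{M}{\min\{L,I_{\rm H}-1\}}\le N. \tag{3.2}
$$

*(b) Suppose that $K_{\rm M}<NR$, and that either $I_{\rm H}\le L$ and $J_{\rm H}\le M$, or $I_{\rm H}>L$ and $J_{\rm H}>M$. The SRI is not recoverable by (2.4) if*
$$
I_{\rm H}J_{\rm H}<NR-K_{\rm M}+\frac{I_{\rm H}L+J_{\rm H}M-1}{N}. \tag{3.3}
$$

The proof is in Appendix D. In the two cases of part (b), condition (3.2) is redundant: it follows from (3.1) in the first case and from (2.2) in the second. The sufficient and necessary pixel counts then differ by less than $2(I_{\rm H}+J_{\rm H})+N^2+K_{\rm M}$. One of the two cases always applies when $L=M$ and $I_{\rm H}=J_{\rm H}$. For fixed $N$ and $R$, the threshold is then $L=NI_{\rm H}/2-O(1)$.

**Remark 3.** Several ingredients come from earlier work. Decomposing the MSI and then solving a linear system on the HSI is the strategy of [2]. The count $NR$ extends the count $R$ obtained for LL1 in [4]. Tangent spaces are a standard route to uniqueness [10] and were applied to block terms in [9]. Casarotti and Mella [11] derive global uniqueness from local information with spare terms, whereas Lemma B.1 uses a spare row and column. Specialization to coordinate subspaces and to leading terms follows [12, 13]. Lemma A.2 combines Kac's theorem [14, 15] with a dimension count in the style of Schofield [16].

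### 3.4 Numerical Illustration

The table evaluates the bounds at the sizes of the Urban experiment in [1]. The MSI is $200\times200\times6$, the HSI is $50\times50\times162$, $R=4$ and $L=M$. We take $u=v=2$.

| Degradation | $N$ | Guaranteed by [1] | Guaranteed here | Recovery fails |
|---|---|---|---|---|
| known | 3 | $L\le25$ | $L\le95$ | $128\le L\le200$ |
| known | 4 | $L\le25$ | $L\le94$ | $113\le L\le200$ |
| unknown | 3 | $L\le12$ | $L\le68$ | $75\le L\le200$ |
| unknown | 4 | none | $L\le90$ | $100\le L\le200$ |

The last column uses Proposition 3 and Theorem 4(b). The proof of the latter needs only $I_{\rm M}J_{\rm M}\ge NR$ in place of admissibility.

## 4 Conclusion and Future Works

The LMN model remains recoverable at spatial ranks well above those covered before. For an admissible MSI, we determined the required HSI size exactly under known degradation, and nearly exactly under unknown degradation.

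Two questions remain open. First, (U1) is not claimed to be necessary, and its ceilings leave a gap to the parameter count for general formats. Second, Theorem 4(b) concerns criterion (2.4), which does not force all terms to share one spatial operator. A criterion that does so might tolerate larger ranks.

## Appendix A. Generic Rank Lemmas

We use three elementary facts.

- **(F1)** The generic rank of a matrix with polynomial entries is at least its rank at any one point.
- **(F2)** At a point where a real polynomial map has maximal Jacobian rank, every kernel vector of the Jacobian is the velocity of a curve on which the map is constant. This is the constant rank theorem.
- **(F3)** For any pixels $(i_n,j_n)$, $n\in[N]$, some tensor $\underline D\times_1A\times_2B$ has frontal slices $e_{i_n}e_{j_n}^\top$. Since $N\le\min\{L,M\}$, we may take $\underline D(n,n,n)=1$, $A(:,n)=e_{i_n}$, $B(:,n)=e_{j_n}$, and all other entries zero.

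Let $\underline D\in\mathbb C^{L\times M\times N}$ have frontal slices $D_n$, and let $A\in\mathbb C^{I\times L}$ and $B\in\mathbb C^{J\times M}$. The differential of $(A,B)\mapsto\underline D\times_1A\times_2B$ is
$$
\Lambda(\dot A,\dot B)=\big(\dot AD_nB^\top+AD_n\dot B^\top\big)_{n\in[N]}.
$$
Its kernel contains $(A,-B)$. To compute its rank we need one result from representation theory.

The group $GL_I\times GL_J$ acts on $N$-tuples of $I\times J$ matrices by simultaneous row and column operations. Every tuple is equivalent to a block-diagonal sum of indecomposable tuples, whose sizes $a_t\times b_t$ are uniquely determined. A zero row counts as size $1\times0$, and a zero column as size $0\times1$. Put $Q(a,b)=Nab-a^2-b^2$.

**Lemma A.1 (Kac [14]; see [15, Section 4]).** *The tuples with prescribed summand sizes $a_t\times b_t$ and prescribed orbit dimension $o$ form a constructible set of dimension at most $o+\sum_t(1+Q(a_t,b_t))$.*

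Zero rows and zero columns contribute nothing to this sum.

**Lemma A.2.** *Let $N\ge3$, $1\le I\le L$ and $1\le J\le M$. For generic $(\underline D,A,B)$,*
$$\operatorname{rank}\Lambda=\min\{NIJ,\ IL+JM-1\}.$$

*Proof.* The upper bound is clear. For the lower bound, (F1) lets us take $A=[\mathrm{Id},0]$ and $B=[\mathrm{Id},0]$. Partition $D_n$ into blocks $D_n^{11},D_n^{12},D_n^{21},D_n^{22}$, with $D_n^{11}$ of size $I\times J$. Under the standard bilinear pairing, the annihilator $\Omega$ of the range of $\Lambda$ consists of the tuples $\omega=(\omega_n)$ with
$$
\sum_n\omega_n\begin{bmatrix}D_n^{11}\\D_n^{21}\end{bmatrix}^\top=0,\qquad
\sum_n\begin{bmatrix}D_n^{11}&D_n^{12}\end{bmatrix}^\top\omega_n=0. \tag{A.1}
$$
Let $c$ be the generic dimension of $\Omega$, and put
$$x=L/J,\qquad y=M/I,\qquad \Phi=NIJ-IL-JM=IJ(N-x-y).$$
It suffices to show that $c\ge1$ implies $c\le1+\Phi$. Assume $c\ge1$.

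*Step 1: the shapes of the summands.* Let $\omega\in\Omega$ have an indecomposable summand of size $a\times b$, with $a,b\ge1$. The $a$ horizontal slices of this summand are independent, since otherwise a zero row would split off. So the span of the horizontal slices of $\omega$ contains an $a$-dimensional subspace of $V\otimes\mathbb C^N$, for some $V\subset\mathbb C^J$ of dimension $b$.

By (A.1), this subspace annihilates the $L$ slices $\underline D(l,1{:}J,:)$. Each choice of subspace thus imposes $aL$ independent linear conditions on $\underline D$. The choices form a family of dimension at most $b(J-b)+a(Nb-a)$. For generic $\underline D$, we conclude that $aL\le b(J-b)+a(Nb-a)$, or equivalently
$$a\big(a-(N-x)b\big)\le(J-b)(b-xa).$$
Hence $a\le(N-x)b$ or $xa<b$. Together with the symmetric argument, this gives
$$
a/b\le\max\{N-x,1/x\},\qquad b/a\le\max\{N-y,1/y\}. \tag{A.2}
$$

*Step 2: a dimension count.* The pairs $(\underline D,\omega)$ with $\underline D$ generic and $0\ne\omega\in\Omega$ form a variety of dimension $LMN+c$. Partition it by the summand sizes of $\omega$ and its orbit dimension $o$. One of these finitely many pieces has full dimension. For this piece, let $a_t\times b_t$ be the sizes with $a_t,b_t\ge1$, and put $a=\sum_ta_t$ and $b=\sum_tb_t$. Then $a$ and $b$ are the mode-1 and mode-2 ranks of $\omega$, and both are positive.

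Fix such an $\omega$ and read (A.1) as linear conditions on $\underline D$. The tuple $(D_n^{11})$ must annihilate all tuples $(X\omega_n+\omega_nY)_n$. These form the tangent space of the orbit, so this gives $o$ conditions. The blocks $D_n^{21}$ and $D_n^{12}$ are subject to $a(L-I)$ and $b(M-J)$ further independent conditions. Lemma A.1 yields
$$
c\le\sum_t\big(1+Q(a_t,b_t)\big)-a(L-I)-b(M-J). \tag{A.3}
$$

*Step 3: bounding the right side.* Let $\tau>1$ solve $\tau+1/\tau=N$. It is irrational because $N\ge3$, and
$$Q(a,b)=(\tau b-a)(a-b/\tau).$$
If $x>\tau$, then (A.2) gives $a_t/b_t<1/\tau$, so $Q(a_t,b_t)\le-1$ for all $t$. Then (A.3) contradicts $c\ge1$. Hence $x<\tau$, and likewise $y<\tau$. Since $xy\ge1$, both also exceed $1/\tau$. It follows that $1/x<N-x<\tau$ and $1/y<N-y<\tau$, and (A.2) becomes
$$
a_t\le(N-x)b_t,\qquad b_t\le(N-y)a_t. \tag{A.4}
$$

Both linear factors of $Q$ are therefore positive at every $(a_t,b_t)$. On such vectors $Q$ is strictly superadditive. As $Q$ is integer valued, $\sum_t(1+Q(a_t,b_t))\le1+Q(a,b)$. Substituting in (A.3) and expanding gives $c\le1+\Phi-\Delta$, where
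$$
\Delta=(I-a)(NJ-L-a)+(J-b)(NI-M-b)-N(I-a)(J-b).
$$
Summing (A.4) over $t$ gives
$$NJ-L-a\ge(N-x)(J-b),\qquad NI-M-b\ge(N-y)(I-a).$$
Thus $\Delta\ge(I-a)(J-b)(N-x-y)$, and
$$
c\le1+\Big(1-\frac{(I-a)(J-b)}{IJ}\Big)\Phi.
$$
The coefficient of $\Phi$ lies in $(0,1]$. So $c\ge1$ forces $\Phi\ge0$, and then $c\le1+\Phi$. ∎

The next lemma extends injectivity to larger grids and records which pixels are used.

**Lemma A.3.** *Let $N\ge3$, $1\le i_0\le\min\{I,L\}$, $1\le j_0\le\min\{J,M\}$ and $i_0L+j_0M\le Ni_0j_0$. Define $\mathcal O\subset[I]\times[J]$ by*
$$
\mathcal O=([i_0]\times[j_0])\ \cup\ \{(i,j):i>i_0,\ j\le\lceil L/N\rceil\}\ \cup\ \{(i,j):j>j_0,\ i\le\lceil M/N\rceil\}.
$$
*For generic $(\underline D,A,B)$, if $\Lambda(\dot A,\dot B)$ vanishes on $\mathcal O$, then $(\dot A,\dot B)$ is a multiple of $(A,-B)$.*

*Proof.* Apply Lemma A.2 to the corner $[i_0]\times[j_0]$. After subtracting a multiple of $(A,-B)$, the first $i_0$ rows of $\dot A$ and the first $j_0$ rows of $\dot B$ vanish.

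The hypotheses give $\lceil L/N\rceil\le j_0\le M$. For $i>i_0$ we therefore have $\dot A(i,:)D_nB(j,:)^\top=0$ for all $n\in[N]$ and $j\le\lceil L/N\rceil$. These rows of $B$ are independent. Hence the vectors $D_nB(j,:)^\top$, of which there are at least $L$, are generic and span $\mathbb C^L$. So $\dot A=0$, and by symmetry $\dot B=0$. ∎

By (2.2), $L^2+M^2\le NLM$. Thus, when $I\ge L$ and $J\ge M$, we may take $(i_0,j_0)=(L,M)$, and $\ker\Lambda$ is spanned by $(A,-B)$.

## Appendix B. Proof of Theorem 1

### B.1 From Local to Global Uniqueness

Consider terms $\underline Y_r=\underline G_r\times_1A_r\times_2B_r\in\mathbb C^{I\times J\times K}$. The matrices $A_r,B_r$ are free, and $\underline G_r=g_r(z_r)$ for a fixed polynomial map $g_r$ into $\mathbb C^{L\times M\times K}$. Let $\mathcal T_r$ be the range of the differential of $(z_r,A_r,B_r)\mapsto\underline Y_r$. It contains the subspaces
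$$
\mathcal A_r=\{\underline G_r\times_1\dot A\times_2B_r:\dot A\in\mathbb C^{I\times L}\},\qquad
\mathcal B_r=\{\underline G_r\times_1A_r\times_2\dot B:\dot B\in\mathbb C^{J\times M}\}.
$$
Deleting the last horizontal or lateral slice maps $\mathcal T_r$ onto the corresponding space for the grid $(I-1)\times J$ or $I\times(J-1)$.

**Lemma B.1.** *Suppose that, generically, the terms are nonzero and the following hold.*

1. *The spaces $\mathcal T_1,\dots,\mathcal T_R$ are independent on each of the grids $I\times J$, $(I-1)\times J$ and $I\times(J-1)$.*
2. *An element of $\mathcal T_r$ supported on the last horizontal slice lies in $\mathcal A_r$. One supported on the last lateral slice lies in $\mathcal B_r$.*
3. *$\mathcal A_r\cap\mathcal B_r$ is spanned by $\underline Y_r$.*
4. *No combination $\sum_s\lambda_s\underline Y_s$ with at least two nonzero coefficients is a single term of the model.*

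*Then, generically, every representation $\sum_r\underline Y_r'=\sum_r\underline Y_r$ in the model has the same terms up to order.*

*Proof.* Let $f$ map the parameters to the sum of the terms, and let $Z$ be the closure of its image. For generic parameters $\theta$, the point $f(\theta)$ is smooth on $Z$, with tangent space $\mathcal T=\sum_s\mathcal T_s$. For any $\theta'$ with $f(\theta')=f(\theta)$, the range of $df(\theta')$ lies in this tangent space. In particular, the spaces $\mathcal A'_r$ and $\mathcal B_r'$ formed at $\theta'$ lie in $\mathcal T$.

Let $V$ be any lateral slice of $\underline Y_r'$. Let $\underline X$ have last lateral slice $V$ and all other lateral slices zero. Then $\underline X\in\mathcal B_r'$, so $\underline X=\sum_s\underline X_s$ with $\underline X_s\in\mathcal T_s$. Delete the last lateral slice. By condition 1, each $\underline X_s$ becomes zero. By condition 2, $\underline X_s\in\mathcal B_s$.

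Hence $V$ lies in the span $\mathcal Q$ of the lateral slices of the tensors $\underline G_s\times_1A_s$, $s\in[R]$. The space $\sum_s\mathcal B_s$ consists exactly of the tensors whose lateral slices all lie in $\mathcal Q$. Therefore $\underline Y_r'\in\sum_s\mathcal B_s$. By symmetry, $\underline Y_r'\in\sum_s\mathcal A_s$.

Conditions 1 and 3 now give
$$\underline Y_r'\in\bigoplus_s(\mathcal A_s\cap\mathcal B_s)=\operatorname{span}\{\underline Y_1,\dots,\underline Y_R\}.$$
By condition 4, each $\underline Y_r'$ is a multiple of one $\underline Y_s$. The $\underline Y_s$ are independent and the two sums agree, so each occurs exactly once, with coefficient one. ∎

We apply the lemma with $\underline G_r=\underline D_r\times_3C_r$, where both factors are free.

### B.2 Independence of the Tangent Spaces

By symmetry, assume $L\ge M$, so that $q=1$. Put $\alpha=\lceil(L-N)/u\rceil$ and $\beta=\lceil(M-N)/v\rceil$. We prove independence whenever $I\ge R(N+\alpha)$, $J\ge R(N+\beta)$ and $K$ satisfies (U1). Since the spatial inequalities in (U1) are strict, this covers all three grids in condition 1.

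Generically,
$$\dim\mathcal T_r\le\delta:=LMN+L(I-L)+M(J-M)+N(K-N).$$
By (F1), it suffices to find one parameter point at which $\sum_r\mathcal T_r$ contains $R\delta$ independent vectors.

*Assigning rows and columns to terms.* Index the terms by $\mathbb Z_R$. For $h\in\mathbb Z_R$, define
$$
U_h=\{h+1,\dots,h+u\},\qquad V_h=\{h+\lfloor kR/v\rfloor:0\le k<v\}.
$$
Each term lies in $U_h$ for $u$ values of $h$, and in $V_h$ for $v$ values. For an integer $a$, the condition $a\le\lfloor kR/v\rfloor<a+u$ confines $k$ to a half-open interval of length $uv/R$. Hence
$$
|U_h\cap V_{h'}|\le\lceil uv/R\rceil\quad\text{for all }h,h'. \tag{B.1}
$$

Give each term $r$ private rows $i_r(1),\dots,i_r(N)$. For each $h$, reserve $\alpha$ further rows, to be shared by the terms in $U_h$. Term $r$ has access to $u\alpha\ge L-N$ shared rows. Choose distinct rows $i_r(N+1),\dots,i_r(L)$ among them. Choose columns $j_r(1),\dots,j_r(M)$ in the same way, using $V_h$ and $\beta$.

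Write $\mathcal I_r$ and $\mathcal J_r$ for the sets of rows and columns of term $r$. The terms using a given row all lie in one $U_h$, and those using a given column all lie in one $V_{h'}$.

*The parameter point.* Set $A_r(:,l)=e_{i_r(l)}$ and $B_r(:,m)=e_{j_r(m)}$, and take the $C_r$ generic. Choose $d_1,\dots,d_L\in\mathbb C^N$ such that any $N$ of them are independent. Let $m(l)\in[M]$ be congruent to $l$ modulo $M$. Set $\underline D_r(l,m(l),:)=\epsilon^ld_l$, and set all other mode-3 fibers to zero. For $\epsilon\ne0$, the space $\mathcal T_r$ contains the following $\delta$ vectors.

- **Type 1.** Varying the core gives $e_i\circ e_j\circ C_r(:,n)$, for $i\in\mathcal I_r$, $j\in\mathcal J_r$ and $n\in[N]$.
- **Type 2.** Varying $A_r(i,l)$ and dividing by $\epsilon^l$ gives $e_i\circ e_{j_r(m(l))}\circ C_rd_l$, for $i\notin\mathcal I_r$ and $l\in[L]$.
- **Type 3.** Varying $B_r(j,m)$ and dividing by $\epsilon^m$ gives $e_{i_r(m)}\circ e_j\circ C_rd_m+O(\epsilon)$, for $j\notin\mathcal J_r$ and $m\in[M]$.
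- **Type 4.** Let $\xi_1,\dots,\xi_N$ be the basis dual to $d_1,\dots,d_N$. Varying $C_r$ in the direction $c\,\xi_n^\top$ and dividing by $\epsilon^n$ gives $e_{i_r(n)}\circ e_{j_r(n)}\circ c+O(\epsilon)$. Here $n\in[N]$, and $c$ runs over a basis of a complement of $\operatorname{range}C_r$.

It is enough to show that the limits as $\epsilon\to0$ are independent. Each limit is supported on one pixel, so we may treat the pixels separately.

*Private pixels.* At $(i_r(n),j_r(n))$ with $n\le N$, both the row and the column are private. Only term $r$ contributes, and its vectors of types 1 and 4 form a basis of $\mathbb C^K$.

*All other pixels.* At any other pixel, term $r$ contributes the columns of $C_rX_r$, where $X_r$ is a fixed matrix of full column rank, possibly empty. These vectors are jointly generic in $\mathbb C^K$, so they are independent if there are at most $K$ of them.

Let $U_h$ and $V_{h'}$ contain the terms using the row and the column of this pixel, and put $w=|U_h\cap V_{h'}|$. A term in both sets contributes at most $N$ vectors. A term only in $V_{h'}$ contributes at most $p$, a term only in $U_h$ at most $q$, and any other term none. The total is at most
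$$Nw+p(v-w)+q(u-w)=qu+pv+(N-p-q)w\le K,$$
by (B.1), (2.2) and (U1). This proves condition 1.

### B.3 The Remaining Conditions

Condition (U1) implies $I>L$, $J>M$ and $K\ge N$.

*Condition 2.* Generically, there is a vector $b$ with $b^\top B_r=0$ and last entry one. Let $\underline X\in\mathcal T_r$ be supported on its last lateral slice. That slice equals
$$\underline X\times_2b^\top=\underline G_r\times_1A_r\times_2(b^\top\dot B),$$
where $\dot B$ is the variation of $B_r$. Hence $\underline X\in\mathcal B_r$. The horizontal case is symmetric.

*Condition 3.* Since $C_r$ is injective, an equality $\underline G_r\times_1\dot A\times_2B_r=\underline G_r\times_1A_r\times_2\dot B$ gives $\Lambda(\dot A,-\dot B)=0$. By Lemma A.3, $\dot A$ is a multiple of $A_r$.

*Condition 4.* The $L$ horizontal slices of each $\underline G_s\times_2B_s$ are generically independent. Since the spaces $\mathcal A_s$ are independent, all $LR$ of these slices are independent. The mode-1 rank of $\sum_s\lambda_s\underline Y_s$ thus equals $\operatorname{rank}[\lambda_1A_1,\dots,\lambda_RA_R]$. If two coefficients are nonzero, this is at least $\min\{I,2L\}>L$.

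Lemma B.1 now proves Theorem 1. ∎

## Appendix C. Proofs of Theorem 2 and Proposition 3

Since the degradation matrices have full row rank, the degraded factors are again jointly absolutely continuous. By (F1) and (F3), $E$ almost surely has full column rank if $I_{\rm H}J_{\rm H}\ge NR$. Likewise, $S$ almost surely has full column rank if $I_{\rm M}J_{\rm M}\ge NR$.

**Proof of Theorem 2(a).** An admissible MSI almost surely has an essentially unique decomposition. We may reorder the terms of any solution and change bases within each term without changing its SRI, HSI or MSI. After doing so,
$$
\underline D_r^\star=\underline D_r,\qquad A_r^\star=A_r,\qquad B_r^\star=B_r,\qquad P_{\rm M}C_r^\star=P_{\rm M}C_r. \tag{C.1}
$$
The HSI equation becomes $E(C^\star-C)^\top=0$. If $I_{\rm H}J_{\rm H}\ge NR$, then $C^\star=C$, and the SRI is recovered.

Otherwise, choose nonzero vectors $z\in\ker E$ and $c\in\ker P_{\rm M}$. Replacing $C$ by $C+cz^\top$ preserves both observations and changes the SRI by $Szc^\top\ne0$. ∎

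**Proof of Theorem 2(b).** Since $K_{\rm M}<N$, the tensors $\underline D_r\times_3P_{\rm M}C_r$ are generic of size $L\times M\times K_{\rm M}$. By the result of [8] stated in Section 2.3, the terms of the MSI are unique. After reordering, $A_r^\star$ and $B_r^\star$ have the same ranges as $A_r$ and $B_r$. So the frontal slices of both the true and the candidate $r$th SRI term lie in
$$\mathcal V_r=\{A_rXB_r^\top:X\in\mathbb R^{L\times M}\}.$$

*Sufficiency.* Let $\mathcal U_r=P_1\mathcal V_rP_2^\top$, and let $W_r\subset\mathcal U_r$ be the span of the frontal slices of $\underline E_r$. As $I_{\rm H}\ge L$ and $J_{\rm H}\ge M$, spatial degradation is injective on $\mathcal V_r$.

For each $r$, the space $\mathcal U_r$ and the spaces $W_s$, $s\ne r$, are generically independent. To see this, specialize $\mathcal U_r$ to the matrices supported on an $L\times M$ corner. Use (F3) to place the other slices on $N(R-1)$ distinct pixels outside that corner, and apply (F1).

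Let $E^\star$ be the analogue of $E$ for the candidate solution. The matrix $EC^\top=E^\star C^{\star\top}$ has rank $NR$, so $E^\star$ and $E$ have the same range, namely $\bigoplus_sW_s$. The frontal slices of the candidate $r$th HSI term therefore lie in $\mathcal U_r\cap\bigoplus_sW_s=W_r$. Independence of the $W_r$ shows that this term equals the true HSI term. Injectivity on $\mathcal V_r$ then shows that the SRI terms agree.

*Necessity.* Consider the sum of $\mathcal V_1$ and the spans of the frontal slices of $\underline S_2,\dots,\underline S_R$. It is direct, because $[A_1,\dots,A_R]$ has full column rank, and its dimension is $LM+N(R-1)$. If any of the three inequalities fails, this sum contains a nonzero $Z=\sum_rZ_r$ with $P_1ZP_2^\top=0$.

Since $N>K_{\rm M}$, there is a nonzero $c\in\operatorname{range}C_1\cap\ker P_{\rm M}$. Add $Z_r\circ c$ to the $r$th term. The mode-3 fibers of the first term remain in $\operatorname{range}C_1$, and the frontal slices of every other term remain in their original span. So all terms still have multilinear rank at most $(L,M,N)$. Both observations are unchanged, while the SRI changes by $Z\circ c\ne0$. ∎

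**Proof of Proposition 3.** Fix $C$, which has full column rank, and vary the other factors. The Jacobian of $S$ has generic rank
$$R\,[L(I_{\rm M}-L)+M(J_{\rm M}-M)+LMN],$$
since each $\underline S_r$ is described by its mode-1 range, its mode-2 range and a core. The Jacobian of $(\underline Y_{\rm M},E)$ has rank at most $I_{\rm M}J_{\rm M}K_{\rm M}+NR\,I_{\rm H}J_{\rm H}$, which is smaller.

Some direction is therefore in the kernel of the second Jacobian but not of the first. By (F2), there is a curve along which both observations are constant and $SC^\top$ is not. It consists of solutions of (2.3), each of which also gives a solution of (2.4). ∎

## Appendix D. Proof of Theorem 4

Put $\widetilde A_r=P_1A_r$, $\widetilde B_r=P_2B_r$ and $\bar C_r=P_{\rm M}C_r$. Almost surely, $C$ and every $\bar C_r$ have full column rank. Let $\Lambda_r$ be the map $\Lambda$ at $(\underline D_r,\widetilde A_r,\widetilde B_r)$.

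### D.1 Proof of Part (a)

As before, any solution can be brought to the form (C.1), with the same changes of basis applied to $\widetilde A_r^\star$ and $\widetilde B_r^\star$. It remains to show that $C^\star=C$.

Fix $\underline D_r$ and $\bar C_r$. Consider the HSI model whose parameters are $\widetilde A_r$, $\widetilde B_r$, and $C_r$ in the affine space $P_{\rm M}C_r=\bar C_r$. The true and candidate terms both belong to this model. It has the form required by Lemma B.1, with
$$
\mathcal T_r=\{\Lambda_r(\dot A_r,\dot B_r)\times_3C_r+\underline E_r\times_3\dot C_r:\ P_{\rm M}\dot C_r=0\}.
$$
We verify the four conditions for generic values of all the factors. The lemma then applies for almost every fixed $(\underline D_r,\bar C_r)_r$. Its conclusion holds almost surely by Fubini's theorem, since the exceptional set is semialgebraic and hence measurable.

Steps 1–3 apply to each of the grids $I_{\rm H}\times J_{\rm H}$, $(I_{\rm H}-1)\times J_{\rm H}$ and $I_{\rm H}\times(J_{\rm H}-1)$.

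*Step 1: spare pixels.* Put $\hat I=I_{\rm H}-1$, $\hat J=J_{\rm H}-1$ and $j_0=\min\{M,\hat J\}$. Let $i_0$ be the least positive integer with
$$i_0L+j_0M\le Ni_0j_0. \tag{D.1}$$
By (3.2), it exists and satisfies $i_0\le\min\{L,\hat I\}$. Since (D.1) fails at $i_0-1$, we have $i_0j_0<j_0+(i_0L+j_0M)/N$. Within $[\hat I]\times[\hat J]$, the set $\mathcal O$ of Lemma A.3 thus has
$$
i_0j_0+(\hat I-i_0)\Big\lceil\frac LN\Big\rceil+(\hat J-j_0)\Big\lceil\frac MN\Big\rceil<\frac{\hat IL+\hat JM}{N}+\hat I+\hat J-1
$$
pixels. By (3.1), its complement $\mathcal Z$ in $[\hat I]\times[\hat J]$ has at least $N(R+N)$ pixels. By Lemma A.3, no nonzero element of $\operatorname{range}\Lambda_r$ is supported on $\mathcal Z$.

*Step 2: separating one term from the others.* Let $W_s$ be the span of the frontal slices of $\underline E_s$. Let $W_s^N$ be the space of tensors with $N$ frontal slices, all in $W_s$. Put $\mathcal F_r=\operatorname{range}\Lambda_r+W_r^N$. We claim that, generically,
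$$
\mathcal F_r\ \text{ and the spaces }\ W_s^N\ (s\ne r)\ \text{ are independent.} \tag{D.2}
$$

Fix generic parameters for term $r$. By Step 1, the elements of $\mathcal F_r$ supported on $\mathcal Z$ form a space of dimension at most $\dim W_r^N\le N^2$. If this space is nonzero, remove from $\mathcal Z$ a pixel at which one of its elements is nonzero. This lowers its dimension.

After at most $N^2$ removals, we have a set of at least $NR$ pixels that supports no nonzero element of $\mathcal F_r$. Use (F3) to place the slices of the other terms on distinct pixels of this set. At this parameter point, the spaces in (D.2) are independent and have their maximal dimensions. The claim follows from (F1).

*Step 3: injectivity of the differential.* Write $\underline{\dot E}_r=\Lambda_r(\dot A_r,\dot B_r)$, and suppose that
$$\sum_r\big(\underline{\dot E}_r\times_3C_r+\underline E_r\times_3\dot C_r\big)=0,\qquad P_{\rm M}\dot C_r=0.$$
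Multiplying in mode 3 by a left inverse of $C$ gives $\underline{\dot E}_r\in\sum_sW_s^N$. By (D.2), $\underline{\dot E}_r\in W_r^N$. The $r$th summand thus has all its frontal slices in $W_r$. These spaces are independent, so every summand is zero.

Applying $P_{\rm M}$ to the $r$th summand gives $\underline{\dot E}_r\times_3\bar C_r=0$. Hence $\underline{\dot E}_r=0$, and then $\dot C_r=0$. By Lemma A.3,
$$
(\dot A_r,\dot B_r,\dot C_r)\ \text{ is a multiple of }\ (\widetilde A_r,-\widetilde B_r,0). \tag{D.3}
$$

*Step 4: applying Lemma B.1.* Step 3 gives conditions 1 and 3.

For condition 2, take an element of $\mathcal T_r$ supported on the last lateral slice, and apply (D.3) on the grid $I_{\rm H}\times(J_{\rm H}-1)$. After subtracting a multiple of $(\widetilde A_r,-\widetilde B_r,0)$, which does not change the element, only the last row of $\dot B_r$ can be nonzero. So the element lies in $\mathcal B_r$. The horizontal case is symmetric.

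For condition 4, both $E$ and $C$ have full column rank. A combination of terms with at least two nonzero coefficients therefore has mode-3 rank at least $2N$.

Put $\underline E_r^\star=\underline D_r\times_1\widetilde A_r^\star\times_2\widetilde B_r^\star$. Lemma B.1 gives a permutation $\pi$ such that
$$
\underline E_r^\star\times_3C_r^\star=\underline E_s\times_3C_s,\qquad s=\pi(r). \tag{D.4}
$$

*Step 5: the permutation is the identity.* Apply $P_{\rm M}$ and then the pseudoinverse $\bar C_s^\dagger$ to (D.4). This gives
$$\underline E_s=\underline E_r^\star\times_3(\bar C_s^\dagger\bar C_r). \tag{D.5}$$
Suppose $s\ne r$, and restrict (D.5) to the corner $[i_0]\times[j_0]$. As $\widetilde A_r^\star$ and $\widetilde B_r^\star$ vary, the right side ranges over a set that does not depend on $\underline D_s$. Because of the scaling ambiguity, this set has dimension at most $i_0L+j_0M-1$. By (D.1), this is less than $Ni_0j_0$.

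On the other hand, $i_0\le L$ and $j_0\le M$, so the linear map from $\underline D_s$ to the corner of $\underline E_s$ is almost surely onto $\mathbb R^{i_0\times j_0\times N}$. Hence (D.5) has a solution with $s\ne r$ only on an event of probability zero.

Thus $s=r$. Then (D.5) gives $\underline E_r^\star=\underline E_r$, and (D.4) gives $C_r^\star=C_r$. With (C.1), this recovers the SRI. ∎

### D.2 Proof of Part (b)

In the two stated cases, Lemmas A.2 and A.3 respectively show that $\operatorname{range}\Lambda_r$ has codimension
$$c=\max\{0,\ NI_{\rm H}J_{\rm H}-I_{\rm H}L-J_{\rm H}M+1\}.$$
By (3.3) and $K_{\rm M}<NR$, we have $c<N(NR-K_{\rm M})$.

The matrices $\Theta\in\mathbb R^{NR\times NR}$ with $\Theta(P_{\rm M}C)^\top=0$ form a space of dimension at least $NR(NR-K_{\rm M})$. Require, for every $r$, that the $r$th block of $N$ columns of $E\Theta$ lie in $\operatorname{range}\Lambda_r$. This imposes at most $Rc$ linear conditions, so some $\Theta\ne0$ remains.

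Choose variations of $\widetilde A_r$ and $\widetilde B_r$ that produce $\dot E=E\Theta$, and set $\dot C^\top=-\Theta C^\top$. Then
$$\dot EC^\top+E\dot C^\top=0,\qquad P_{\rm M}\dot C=0,\qquad \dot C\ne0.$$
By (F2), this direction is the velocity of a curve along which $\underline D_r$, $A_r$, $B_r$, $P_{\rm M}C$ and the HSI are all constant. Every point of the curve solves (2.4). Since $S$ has full column rank, the SRI has derivative $S\dot C^\top\ne0$ along the curve, so it is not recoverable. ∎
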